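\documentclass{article}
\usepackage{cite,amsmath,amsthm,amssymb,enumitem,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Filtered interference as a component of sub-Gaussian martingale difference noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite sample bounds for linear least squares often assume sub-Gaussian martingale difference noise, and a bounded interferer seen through a linear channel has been proposed as an example of such noise. In this paper we determine which channels the model can contain. We show that filtered bounded i.i.d.\ symbols can be completed to a sub-Gaussian martingale difference sequence, by adding independent noise of any kind, if and only if the impulse response $h$ is finite. With $K$ taps, a sub-Gaussian parameter of order $\sqrt K\norm{h}_1$ suffices, and this order is optimal for every positive nonincreasing response. The obstruction comes from the tails. If tails of the form $\exp(-|x|^\gamma)$ with $\gamma<1$ are allowed, every absolutely summable channel can be completed to i.i.d.\ noise. For binary symbols we show that summability is necessary for this, that the least possible noise level is of order $\norm{h}_1$, and that $\gamma=1$ is impossible. Consequently, for a stable channel with infinite response, a heavy tailed dither makes least squares consistent under all bounded, persistently exciting feedback, while no stationary sub-Gaussian dither does.
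\end{abstract}

\section{Introduction}
\subsection{Related Work}
Martingale difference sequences (MDS) are the usual noise model for least squares when the regressors may react to past measurements. The model was used for identification and control in \cite{laiwei}, for linear bandits in \cite{aps}, and for inference from adaptively collected data in \cite{khamaru}. Krikheli and Leshem \cite{kl} studied the $L_\infty$ error of least squares under sub-Gaussian MDS noise, and gave a sample size that grows with the square of the sub-Gaussian parameter $\delta$.

Their motivating example is a bounded i.i.d.\ interferer, such as a BPSK signal, received through a finite impulse response (FIR) channel together with independent background noise. It is asserted in \cite[Section 4]{kl} that this sum is an MDS, and the claim recurs in \cite{kl2}. In general it is false. An MDS is uncorrelated, whereas over a white background the product of the first and last taps survives as a covariance. However, a background need not be white, Gaussian or linear. This leaves a question that does not seem to have been asked. \emph{For which channels is there some independent background that makes the total noise a sub-Gaussian MDS, and how large must $\delta$ be?}

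For Gaussian symbols the question is easy. If the frequency response is bounded, Gaussian noise with the complementary spectrum makes the sum i.i.d. For non-Gaussian symbols, the closest results concern the case with no added noise. It was shown in \cite{ros95,ros00}, under moment and cumulant conditions, that non-minimum phase autoregressive and ARMA sequences have nonlinear best predictors. Thus their innovations, which are all-pass filtered symbols, are not an MDS. A vector version was given in \cite{cce}. These results are in the tradition of characterizing the normal law by regressions of linear forms \cite{klr}. They use the linear structure of the whole process, which is lost once an arbitrary background is added.

Independent noise has been used to enforce other properties. In quantization, a dither whose characteristic function has suitable zeros of order $q$ makes the first $q$ moments of the error independent of the input \cite{gray,wann}. The least variance of an independent variable that symmetrizes a binary one was found in \cite{kmsvv}. In \cite{rs} it was shown that an integrable function with positive integral becomes nonnegative after convolution with a suitable density, and this principle was applied to stochastic dominance in \cite{pst}. Our second theorem is in the same spirit, but it needs a product law whose scale does not grow with the number of samples.

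\subsection{Contribution}
We answer the question for every bounded symbol law and every causal square summable channel. A suitable background exists exactly for FIR channels. Hence the class of channels named in \cite{kl} is the right one, although the background must be matched to the channel. The impossibility result assumes no structure of the background, not even stationarity. For FIR channels we give an explicit bounded background and a lower bound on $\delta$, and the two agree up to a constant for positive nonincreasing responses.

It is suggested at the end of \cite{kl} that sub-Gaussianity could be replaced by moment conditions. We show that this changes which interference the model contains. With slightly heavier than exponential tails, every stable channel can be completed to i.i.d.\ noise. For BPSK symbols we determine the required variance up to an absolute constant for every channel.

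\section{Problem formulation}
Consider the linear model
\begin{equation}\label{eq:model}
x_n=\bm a_n^T\bm\theta_0+v_n,\qquad v_n=y_n+w_n,\qquad y_n=\sum_{k\ge0}h_kj_{n-k},\qquad n\ge1,
\end{equation}
where $\bm\theta_0\in\R^p$ is the parameter, $(j_b)_{b\in\mathbb Z}$ are the interfering symbols and $h$ is a fixed real impulse response.\footnote{The example in \cite{kl} allows random taps. A fixed response multiplied by a random sign is such a channel, and for symmetric symbols the sign does not affect the law of $y$.} We call $w$ a \emph{dither}, whether it is ambient noise or is added on purpose. Its law may depend on $h$ and on the law of the symbols, but it is independent of the symbols themselves. The least squares estimator is $\hat{\bm\theta}^N=(\bm A^T\bm A)^{-1}\bm A^T\bm x$, where $\bm A$ has rows $\bm a_1^T,\dots,\bm a_N^T$.

\begin{defin}\leavevmode
\begin{enumerate}
\item An integrable sequence $v$ adapted to a filtration $(F_n)$ is an MDS if $E(v_n|F_{n-1})=0$ for all $n$. It is a $\delta$ sub-Gaussian MDS if also $E(e^{sv_n}|F_{n-1})\le e^{s^2\delta^2/2}$ for all $n$ and all real $s$.
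\item $\delta_*(h)$ is the infimum of the values $\delta$ for which some dither and some filtration make $v$ a $\delta$ sub-Gaussian MDS.
\item A sequence $v$ is \emph{light tailed} if $Ee^{sv_n}<\infty$ for all $n$ and all real $s$. By H\"older's inequality, $M_n(\bm t)=E\exp(\sum_{l=1}^nt_lv_l)$ is then entire on $\mathbb C^n$.
\item $K\in\{1,2,\dots,\infty\}$ is the number of nonzero taps. They occur at the lags $k_1<k_2<\cdots$, and $g_i=h_{k_i}$. We put $h_k=0$ for $k<0$.
\item $m(z)=Ee^{zj_0}$, and $\rho$ is the least modulus of a complex zero of $m$.
\end{enumerate}
\end{defin}

\begin{remark}
If $j_0$ is bounded and not constant, then $0<\rho<\infty$. Indeed, $m$ is entire of exponential type with $m(0)=1$. If it had no zeros, Hadamard's theorem would give $m(z)=e^{cz}$, and $j_0$ would be constant. For BPSK symbols, $m(z)=\cosh z$ and $\rho=\pi/2$.
\end{remark}

\section{Main Result}
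This section states the results, discusses them and proves them. We use the following assumptions.
\begin{enumerate}[label=\bfseries A\arabic*:]
\item The $j_b$ are i.i.d., with $Ej_0=0$, $Ej_0^2>0$ and $|j_0|\le\eta$.
\item $\sum_kh_k^2<\infty$ and $h_0\ne0$.
\item The process $w$ is independent of the process $j$.
\item $Ee^{\ii\tau j_0}=0$ for some $\tau>0$.
\end{enumerate}
The condition $h_0\neq0$ only fixes the time origin of the symbols. Assumption A4 is needed only for the converse parts of Theorem \ref{thm:heavy}. It holds for every uniform PAM constellation, and for BPSK with $\tau=\pi/2$.

\begin{thm}[\textbf{Main Theorem}]\label{thm:main}
Assume A1--A3. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $K<\infty$.
\item Some bounded stationary dither makes $v$ a sub-Gaussian MDS.
\item Some dither makes $v$ a light tailed MDS.
\end{enumerate}
If $K<\infty$, then
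\begin{equation}\label{eq:bounds}
\frac{2}{e\rho^2}\max_{1\le i\le K}(K-i+1)(g_1^2+\dots+g_i^2)\ \le\ \delta_*(h)^2\ \le\ 4\eta^2K\norm{h}_1^2,
\end{equation}
and the dither in (ii) can be chosen with $\delta^2=4\eta^2K\norm h_1^2$. If moreover $h_0\ge h_1\ge\dots\ge h_{K-1}>0$, then
\begin{equation}\label{eq:sharp}
\frac1{7\rho}\ \le\ \frac{\delta_*(h)}{\sqrt K\,\norm h_1}\ \le\ 2\eta .
\end{equation}
\end{thm}

\begin{thm}[\textbf{Heavier tails}]\label{thm:heavy}
Assume A1--A3.
\begin{enumerate}[label=(\alph*)]
\item For each $\gamma\in(0,1)$ there is a symmetric random variable $X$, whose law depends only on $\gamma$ and satisfies $Ee^{c|X|^\gamma}<\infty$ for all $c$, with the following property. Whenever $\norm h_1<\infty$, some stationary dither makes the $v_n$ i.i.d.\ copies of $\eta\norm h_1X$.
\item Assume A4. If $v$ is i.i.d., then $\norm h_1<\infty$ and $Ev_1^2\ge(\pi/2\tau)^2\norm h_1^2$.
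\item Assume A4, and let $Ee^{c|v_n|}<\infty$ for some $c>0$ and all $n$. If $v$ is an MDS, then $K<\infty$. If the $v_n$ are independent, then $K=1$.
\end{enumerate}
\end{thm}

To state the consequence for least squares, define a \emph{feedback rule} as a choice of each $\bm a_n$ as a measurable function of $x_1,\dots,x_{n-1}$, with $|a_{ni}|\le\alpha$. For $r,\sigma>0$ let
\[
P_N=P\Big(\lambda_{min}\big(\tfrac1N\bm A^T\bm A\big)\ge\sigma\ \text{ and }\ \norm{\hat{\bm\theta}^N-\bm\theta_0}_\infty>r\Big).
\]

\begin{cor}\label{cor:ls}
Assume A1--A3 and let $0<\eps<1$.
\begin{enumerate}[label=(\alph*)]
\item If $K<\infty$, one bounded dither ensures $P_N\le\eps$ for all feedback rules once
\[
N\ge\frac{8p\alpha^2\eta^2K\norm h_1^2}{r^2\sigma^2}\log\frac{2p}\eps .
\]
\item If $\norm h_1<\infty$, one stationary dither ensures $P_N\le\eps$ for all feedback rules once $N\ge Cp\alpha^2\eta^2\norm h_1^2/(r^2\sigma^2\eps)$, where $C$ is an absolute constant.
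\item If $K=\infty$, then for every stationary light tailed dither there is a feedback rule with $p=1$ and $a_n=\pm1$ under which $\hat\theta^N$ is inconsistent at $\theta_0=0$.
\end{enumerate}
\end{cor}

\subsection{Discussion}
When the regressors are independent of the noise, the martingale property is dispensable. For fixed $\bm t$, the sum $\sum_nt_ny_n$ is already sub-Gaussian with parameter $\eta\norm h_1\norm{\bm t}_2$. Under feedback the property is essential, and \eqref{eq:sharp} shows that enforcing it multiplies $\delta^2$ by a factor of order $K$. Every nonzero tap counts in $K$, however small it is. Theorem \ref{thm:heavy} removes this factor from the variance at the expense of the tails. The sample sizes in Corollary \ref{cor:ls} are not optimized, and any bound for MDS or i.i.d.\ noise may be used in their place.

The proofs rest on four lemmas. The first contains the obstruction. A symbol produces a zero of the joint moment generating function, and the martingale property raises the order of this zero by one for each tap that has yet to arrive.

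\begin{lemma}\label{lem:zeros}
Assume A1--A3, let $v$ be a light tailed MDS, and let $m(\zeta)=0$. Fix $1\le b\le N$. For $b\le n\le N$ put
\[
\ell_n(\bm t)=\sum_{l=b}^nh_{l-b}t_l,\qquad \mu_n=1+\#\{k:\ n-b<k\le N-b,\ h_k\ne0\}.
\]
Then $M_n=(\ell_n-\zeta)^{\mu_n}Q_n$ with $Q_n$ entire. If $v$ is only an MDS with all moments finite and $\zeta\in\ii\R$, the same holds on $(\ii\R)^n$ with $Q_n$ infinitely differentiable.
\end{lemma}
\begin{proof}
We use downward induction on $n$. The symbol $j_b$ is bounded and independent of the vector $(v_l-h_{l-b}j_b)_{l\le N}$. Hence $M_N$ is $m(\ell_N)$ times an entire function. Since $m(z)/(z-\zeta)$ is entire, the claim holds for $n=N$.

Suppose that $M_{n+1}=(\ell_{n+1}-\zeta)^\mu Q$ with $\mu=\mu_{n+1}$, and let $g=h_{n+1-b}$. Setting $t_{n+1}=0$ gives
\begin{equation}\label{eq:restrict}
M_n(\bm t)=(\ell_n(\bm t)-\zeta)^\mu Q(\bm t,0),
\end{equation}
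which is the claim if $g=0$. Let $g\ne0$. The martingale property gives
\[
\partial_{n+1}M_{n+1}(\bm t,0)=E\big(v_{n+1}e^{t_1v_1+\dots+t_nv_n}\big)=0.
\]
Differentiating the factorization of $M_{n+1}$, we obtain
\[
(\ell_n-\zeta)^{\mu-1}\big[\mu g\,Q(\bm t,0)+(\ell_n-\zeta)\,\partial_{n+1}Q(\bm t,0)\big]=0 .
\]
The bracket vanishes off a hyperplane, and by continuity everywhere. Solving for $Q(\bm t,0)$ and substituting in \eqref{eq:restrict} proves the claim, with $\mu_n=\mu+1$ and $Q_n(\bm t)=-\partial_{n+1}Q(\bm t,0)/(\mu g)$.

For the last assertion, the characteristic function of a vector with all moments finite is infinitely differentiable, and the same steps apply.
\end{proof}

\begin{lemma}\label{lem:jensen}
Let $v$ be a $\delta$ sub-Gaussian MDS and let $\bm t\in\R^n$ be a unit vector. If $z\mapsto M_n(z\bm t)$ has at least $q$ zeros in $|z|\le R$, counted with multiplicity, then $\delta^2\ge2q/(eR^2)$.
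\end{lemma}
\begin{proof}
Successive conditioning gives $|M_n(z\bm t)|\le\exp(\delta^2(\operatorname{Re}z)^2/2)$, and $M_n(\bm0)=1$. Jensen's formula on the circle of radius $\sqrt eR$ then gives $q/2\le e\delta^2R^2/4$.
\end{proof}

The other two lemmas serve Theorem \ref{thm:heavy}(a). The first uses the classical infinite product of sinc functions, as in \cite{ingham}.

\begin{lemma}\label{lem:density}
For each $\gamma\in(0,1)$ there is a smooth, even, strictly positive probability density $\beta$ such that its characteristic function vanishes outside $[-\frac1{12},\frac1{12}]$, $|\beta^{(q)}|\le12^{-q}\beta$ for all $q\geq 0$, and $\int e^{c|x|^\gamma}\beta(x)\,dx<\infty$ for all $c$.
\end{lemma}
\begin{proof}
Choose $\gamma<\gamma'<1/s<1$. Let $U$ be a sum of independent uniform variables, two on each interval $[-k^{-s},k^{-s}]$, $k\ge1$. Then $EU=0$ and $|U|\le B=2\sum_kk^{-s}$. Put
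\[
\kappa(x)=Ee^{\ii xU}=\prod_{k\ge1}\Big(\frac{\sin(x/k^s)}{x/k^s}\Big)^2 .
\]
Each factor with $k^s\le|x|/2$ is at most $1/4$, so $0\le\kappa(x)\le4^{1-(|x|/2)^{1/s}}$.

Let $\omega(x)=e^{-|x|^{\gamma'}}$ and $\beta_0=\kappa*\omega$. This function is even, strictly positive and integrable, and its Fourier transform is supported in $[-B,B]$. Since $\omega(x-u)\le\omega(x)e^{|u|^{\gamma'}}$, we have $\beta_0\le C_1\omega$ for a finite constant $C_1$. Convolving with $\kappa$ gives $\kappa*\beta_0\le C_1\beta_0$.

Let $\psi(x)=\frac1{2\pi}\int_{-2B}^{2B}\ii t\,e^{\ii tx}dt$, which is bounded by a constant $C_2$. By Fourier inversion,
\[
\int\kappa(x)\psi(x)e^{-\ii tx}dx=E\big(\ii(t-U)\bm1_{\{|t-U|\le2B\}}\big)=\ii t\qquad\text{for }|t|\le B .
\]
Hence $\beta_0^{(q+1)}=(\kappa\psi)*\beta_0^{(q)}$ for all $q\geq0$, and induction gives $|\beta_0^{(q)}|\le(C_1C_2)^q\beta_0$. Dilate $\beta_0$ by the factor $12\max\{B,C_1C_2\}$ and normalize it. The tail bound follows from $\beta_0\le C_1\omega$ and $\gamma<\gamma'$.
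\end{proof}

The last lemma keeps a deconvolution positive uniformly in the dimension. Its proof follows the inductive method for the nonvanishing of partition functions, associated with Dobrushin and with the Lov\'asz local lemma; see \cite{ss}. Fix $R>0$. For a real power series $G=\sum_\nu G_\nu\bm t^\nu$ in $t_1,\dots,t_N$, let $\norm G_R=\sum_\nu|G_\nu|R^{|\nu|}$. This norm is submultiplicative.

\begin{lemma}\label{lem:positive}
Let $\Phi$ be a real power series with $\Phi(\bm0)=0$ and
\begin{equation}\label{eq:local}
\sum_{\nu:\,\nu_n>0}|\Phi_\nu|R^{|\nu|}\le\log2\qquad\text{for }n=1,\dots,N.
\end{equation}
Let $\lambda_{n,q}$ be real numbers with $\lambda_{n,0}=1$ and $|\lambda_{n,q}|\le(R/3)^q$. Let $\cL$ be the bounded linear functional defined by $\cL(\bm t^\nu)=\prod_n\lambda_{n,\nu_n}$. Then $\cL(e^\Phi)>0$.
\end{lemma}
\begin{proof}
For $S\subseteq\{1,\dots,N\}$, let $\Phi_S$ be $\Phi$ with the variables outside $S$ set to zero, and let $Z_S=\cL(e^{\Phi_S})$. We prove by induction on $|S|$ that
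\begin{equation}\label{eq:induction}
Z_S>0,\qquad|\cL(Ge^{\Phi_S})|\le\norm G_RZ_S
\end{equation}
for every $G$ of finite norm in the variables of $S$. This is clear for $S=\emptyset$.

Take any $n\in S$ and put $T=S\setminus\{n\}$. Write $e^{\Phi_S-\Phi_T}=\sum_{q\ge0}t_n^qH_q$, where the $H_q$ involve only the variables of $T$. Then $H_0=1$, and \eqref{eq:local} gives $\sum_{q\ge1}R^q\norm{H_q}_R\le e^{\log2}-1=1$. Also $\cL(t_n^qG)=\lambda_{n,q}\cL(G)$ whenever $G$ does not involve $t_n$. Therefore \eqref{eq:induction} for $T$ yields
\[
|Z_S-Z_T|\le\sum_{q\ge1}(R/3)^q\norm{H_q}_RZ_T\le\tfrac13Z_T ,
\]
so $Z_S\ge\frac23Z_T>0$.

It suffices to check the second part of \eqref{eq:induction} for monomials, and it is trivial for $G=1$. For $G=\bm t^\nu$ with $\nu\ne0$, choose $n$ above so that $\nu_n\ge1$. Then
\[
|\cL(\bm t^\nu e^{\Phi_S})|\le R^{|\nu|-\nu_n}\sum_{q\ge0}(R/3)^{\nu_n+q}\norm{H_q}_RZ_T\le\tfrac49R^{|\nu|}Z_T\le R^{|\nu|}Z_S.\qedhere
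\]
\end{proof}

\subsection{Proof of the Main Theorem}
\begin{proof}
Clearly (ii) implies (iii). Fix a zero $\zeta$ of $m$ with $|\zeta|=\rho$.

\emph{Step 1: (iii) implies (i).} Apply Lemma \ref{lem:zeros} with $b=n=1$ and let $N$ grow. The entire function $M_1$ has a zero of order at least $K$ at $\zeta/h_0$. Since $M_1(0)=1$, this order is finite.

\emph{Step 2: the lower bounds.} Let $K<\infty$ and let $v$ be a $\delta$ sub-Gaussian MDS. We use Lemma \ref{lem:zeros} with $N\geq\max\{n,b+k_K\}$.

Take $b=1$, $n=k_i+1$, and let $\bm t$ be the unit vector in the direction of $(h_0,\dots,h_{k_i})$. Then $M_n(z\bm t)$ has a zero of order at least $K-i+1$ at $z=\zeta(g_1^2+\dots+g_i^2)^{-1/2}$. Lemma \ref{lem:jensen} gives the lower bound in \eqref{eq:bounds}.

Now let $h_0\ge\dots\ge h_{K-1}>0$. Take $n=K$ and $\bm t=K^{-1/2}(1,\dots,1)$, and put $s_i=h_0+\dots+h_{i-1}$. The symbol $b=K-i+1$ gives $M_K(z\bm t)$ a zero of order at least $K-i+1$ at $z=\zeta\sqrt K/s_i$. These points are distinct, because $s_1<\dots<s_K$. For $i\ge K/2$, monotonicity gives $s_i\ge\norm h_1/2$. Hence the disc of radius $2\rho\sqrt K/\norm h_1$ contains at least
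\[
1+2+\dots+(\lfloor K/2\rfloor+1)\ge K^2/8
\]
zeros. Lemma \ref{lem:jensen} gives $\delta^2\ge K\norm h_1^2/(16e\rho^2)$. Since $16e<49$, the lower bound in \eqref{eq:sharp} follows.

\emph{Step 3: hiding one symbol.} Let $K<\infty$. We hide a symbol among independent copies of itself and release some of the copies at each tap. The resulting variables are block versions of Helmert's contrasts. Put
\[
c_K=1,\qquad d_i=\big\lceil K|g_i|/\norm h_1\big\rceil,\qquad c_{i-1}=c_i+d_i\qquad(2\le i\le K).
\]
Then $d_i\ge1$ and $c_1\le1+(K-1)+K=2K$. Let $\xi_1,\dots,\xi_{c_1}$ be independent copies of $j_0$. Define $D_1=\xi_1+\dots+\xi_{c_1}$ and, for $2\le i\le K$,
\[
T_i=\sum_{l=c_i+1}^{c_{i-1}}\xi_l,\qquad D_i=\sum_{l=1}^{c_{i-1}}\xi_l-\frac{c_{i-1}}{d_i}T_i .
\]
No $T_i$ contains $\xi_1$. Thus every $D_i$ is $\xi_1$ plus a linear form in $\xi_2,\dots,\xi_{c_1}$.

Let $\cG_0$ be trivial. For $i\geq1$ let $\cG_i$ be generated by the unordered list $\{\xi_1,\dots,\xi_{c_i}\}$ and by the individual $\xi_l$ with $l>c_i$. These $\sigma$-fields increase with $i$, and $D_i$ is $\cG_i$ measurable. For $i\ge2$, given $\cG_{i-1}$, the variable $T_i$ is the sum of $d_i$ draws without replacement from the list $\{\xi_1,\dots,\xi_{c_{i-1}}\}$. Therefore
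\[
D_i=-\frac{c_{i-1}}{d_i}\big(T_i-E(T_i|\cG_{i-1})\big).
\]
We use Hoeffding's bound \cite{hoeffding}: if $T$ is a sum of $d$ variables in $[-\eta,\eta]$, which are either independent or drawn without replacement from a finite list, then $Ee^{s(T-ET)}\le e^{s^2d\eta^2/2}$ for all real $s$. It follows that, for $1\le i\le K$,
\begin{equation}\label{eq:D}
E(D_i|\cG_{i-1})=0,\qquad E(e^{sD_i}|\cG_{i-1})\le e^{s^2\eta^2V_i/2},
\end{equation}
where $V_1=c_1$ and $V_i=c_{i-1}^2/d_i$ for $i\ge2$. In both cases $V_i\le4K\norm h_1/|g_i|$.

\emph{Step 4: (i) implies (ii), and the upper bound.} Perform Step 3 independently for each $b\in\mathbb Z$, with $\xi_1^{(b)}=j_b$ and with the other copies independent of $j$. Define
\[
w_n=\sum_{i=1}^Kg_i\big(D_i^{(n-k_i)}-j_{n-k_i}\big),\qquad\text{so that}\qquad v_n=\sum_{i=1}^Kg_iD_i^{(n-k_i)} .
\]
The process $w$ is bounded and stationary. It involves only the copies $\xi^{(b)}_l$ with $l\ge2$, so it satisfies A3.

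Let $F_n$ be generated by all $\cG_i^{(b)}$ with $i\geq1$ and $b+k_i\le n$. Then $v_n$ is $F_n$ measurable. Its $K$ terms come from distinct independent families $b=n-k_i$, and the $\sigma$-field that this family contributes to $F_{n-1}$ is $\cG_{i-1}^{(b)}$. The terms are therefore conditionally independent given $F_{n-1}$, and \eqref{eq:D} applies to each of them. Hence $v$ is a sub-Gaussian MDS with
\[
\delta^2=\eta^2\sum_{i=1}^Kg_i^2V_i\le4\eta^2K\norm h_1^2.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem \ref{thm:heavy} and Corollary \ref{cor:ls}}
\begin{proof}[Proof of Theorem \ref{thm:heavy}]
(a) Let $X$ have the density of Lemma \ref{lem:density}, and put $R=1/(4\eta\norm h_1)$. Let $f$ and $\phi$ be the density and the characteristic function of $\eta\norm h_1X$. Then $|f^{(q)}|\le(R/3)^qf$, and $\phi$ vanishes outside $[-R/3,R/3]$. We deconvolve the law of $(y_1,\dots,y_N)$ from the product density $\prod_nf(u_n)$.

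Let $\Lambda=\log m$ near the origin. The Taylor coefficients of $m(z)-1$ are bounded in modulus by those of $e^{\eta z}-1$. Hence the coefficients of $\Lambda$ are bounded in modulus by those of $\bar\Lambda(z)=-\log(2-e^{\eta z})$. Put
\[
L_b(\bm t)=\sum_{n=1}^Nh_{n-b}t_n,\qquad\Phi(\bm t)=-\sum_{b\in\mathbb Z}\Lambda(L_b(\bm t)).
\]
We have $\norm{L_b}_R\le1/(4\eta)$ and $\sum_b\norm{L_b}_R<\infty$. So the series for $\Phi$ converges in $\norm\cdot_R$, and independence of the symbols gives
\begin{equation}\label{eq:inverse}
e^{\Phi(\bm t)}\,Ee^{t_1y_1+\dots+t_Ny_N}=1\qquad\text{for }\bm t\in\mathbb C^N,\ \norm{\bm t}_\infty\le R .
\end{equation}
The left side of \eqref{eq:local} is at most
\[
\norm{t_n\partial_n\Phi}_R\le\sum_bR|h_{n-b}|\,\bar\Lambda'\Big(\frac1{4\eta}\Big)=\frac{e^{1/4}}{4(2-e^{1/4})}<\log2 .
\]
Write $e^\Phi=\sum_\nu G_\nu\bm t^\nu$ and define
\[
f_N(\bm u)=\sum_\nu G_\nu\prod_{n=1}^N(-1)^{\nu_n}f^{(\nu_n)}(u_n).
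\]
The sum of the absolute values of the terms is at most $\norm{e^\Phi}_R\prod_nf(u_n)$. Lemma \ref{lem:positive}, with $\lambda_{n,q}=(-1)^qf^{(q)}(u_n)/f(u_n)$, shows that $f_N(\bm u)>0$ for every $\bm u$. Termwise integration gives, for real $\bm t$,
\begin{equation}\label{eq:cf}
\int e^{\ii\bm t^T\bm u}f_N(\bm u)\,d\bm u=
\begin{cases}e^{\Phi(\ii\bm t)}\prod_n\phi(t_n),&\norm{\bm t}_\infty\le R/3,\\0,&\text{otherwise.}\end{cases}
\end{equation}
Taking $\bm t=\bm0$ shows that $f_N$ is a probability density.

By \eqref{eq:inverse} and the stationarity of $y$, setting $t_N=0$ or $t_1=0$ in \eqref{eq:cf} gives the transform of $f_{N-1}$. By Kolmogorov's extension theorem, the $f_N$ are the densities of a stationary process $w$, which we take independent of $j$. By \eqref{eq:inverse} and \eqref{eq:cf}, the characteristic function of $(v_1,\dots,v_N)$ equals $\prod_n\phi(t_n)$ on all of $\R^N$. This proves (a).

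(b) Let $\phi$ now be the characteristic function of $v_1$, and let $s_N=\sum_{k<N}|h_k|$. The characteristic function of $(v_1,\dots,v_N)$ has the factor $m(\ii\sum_nh_{n-1}t_n)$, contributed by $j_1$. This factor vanishes at $t_n=\tau\operatorname{sgn}(h_{n-1})/s_N$. Since $v$ is i.i.d.\ and $\phi(-t)=\overline{\phi(t)}$, we get $\phi(\tau/s_N)=0$. As $\phi$ has no zeros near the origin, the $s_N$ are bounded, so $\norm h_1<\infty$.

The function $\cos u+u^2/\pi$ attains its minimum $\pi/4$ at $u=\pm\pi/2$. Hence
\[
0=E\cos(\tau v_1/s_N)\ge\frac\pi4-\frac{\tau^2Ev_1^2}{\pi s_N^2}.
\]
Letting $N\to\infty$ proves (b).

(c) All moments of $v$ are finite. The characteristic function $\phi_n$ of $v_n$ is analytic in a strip around the real axis, so its real zeros are isolated and have finite order. If $v$ is an MDS, the last assertion of Lemma \ref{lem:zeros}, with $\zeta=\ii\tau$ and $b=n=1$, shows that $\phi_1$ has a zero of order at least $K$ at $\tau/h_0$. Thus $K<\infty$.

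If the $v_n$ are independent and $K\ge2$, the factor contributed by $j_1$ gives $\phi_1(t)\,\phi_{1+k_2}((\tau-g_1t)/g_2)=0$ for every real $t$. This is impossible, since each factor has only countably many zeros.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ls}]
By induction, $\bm a_n$ is a function of $v_1,\dots,v_{n-1}$. On the event defining $P_N$ we have $\norm{\bm A^T\bm v}_2>N\sigma r$.

(a) Use the dither of Theorem \ref{thm:main}, with $\delta^2=4\eta^2K\norm h_1^2$. Successive conditioning gives $E\exp(s\sum_na_{ni}v_n)\le\exp(Ns^2\alpha^2\delta^2/2)$. On the event above, some coordinate of $\bm A^T\bm v$ exceeds $N\sigma r/\sqrt p$ in modulus. The Chernoff and union bounds give $P_N\le2p\exp(-N\sigma^2r^2/(2p\alpha^2\delta^2))$.

(b) Use the dither of Theorem \ref{thm:heavy}(a) with $\gamma=1/2$. Orthogonality of martingale differences gives $E\norm{\bm A^T\bm v}_2^2\le Np\alpha^2\eta^2\norm h_1^2EX^2$. Markov's inequality gives the claim with $C=EX^2$.

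(c) Each $y_n$ is sub-Gaussian with parameter $\eta\norm h_2$, so $v$ is stationary and light tailed. By Theorem \ref{thm:main} it is not an MDS. Hence for some $q\ge0$ the function $\chi(v_1,\dots,v_q)=E(v_{q+1}|v_1,\dots,v_q)$ satisfies $E|\chi|>0$. Put $a_n=-1$ if $n>q$ and $\chi(x_{n-q},\dots,x_{n-1})<0$, and $a_n=1$ otherwise. At $\theta_0=0$ we have $x_n=v_n$ and $\hat\theta^N=\frac1N\sum_na_nv_n$. Thus $E\hat\theta^N\to E|\chi|>0$, while $E(\hat\theta^N)^2\le Ev_1^2$. By uniform integrability, $\hat\theta^N$ cannot tend to zero in probability.
\end{proof}

\section{Examples}
We evaluate the results for BPSK symbols, where $\eta=1$ and $\rho=\tau=\pi/2$. The ratio in \eqref{eq:sharp} then lies between $1/11$ and $2$. For every stable channel, the infimum of the variances of i.i.d.\ completions lies between $\norm h_1^2$ and $C\norm h_1^2$.

\emph{Two taps.} Let $y_n=j_n+j_{n-1}$. The construction gives $w_n=j'_n-j'_{n-1}$, where $j'$ is a second BPSK stream, and
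\[
v_n=(j_n+j'_n)+(j_{n-1}-j'_{n-1}).
\]
The past reveals the sum $j_{n-1}+j'_{n-1}$ but not the sign of the difference, so $v$ is an MDS. Step 4 gives $\delta^2=6$.

\emph{A truncated exponential response.} Let $h_k=2^{-k}$ for $0\le k<K$. For every $K$ the interference is bounded by $2$, and a Gaussian dither makes it white with total variance $4$. Nevertheless, \eqref{eq:bounds} with $i=1$ gives
\[
\tfrac12\sqrt K\le\delta_*(h)\le4\sqrt K .
\]
Thus exponentially small taps force the sample size bound of \cite{kl} to grow linearly in $K$, whatever background is used.

\emph{An all-pass channel.} Let $h_0=-1/2$ and $h_k=3\cdot2^{-k-1}$ for $k\ge1$. The transfer function is $(z-\frac12)/(1-\frac z2)$, so the interference is already white, and it is bounded by $\norm h_1=2$. By Theorem \ref{thm:heavy}(c), no dither with a finite exponential moment makes it an MDS. By Theorem \ref{thm:heavy}(a), a dither with $Ee^{|w_n|^{0.99}}<\infty$ makes it i.i.d.

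\section{Concluding remarks}
We determined when filtered bounded interference is an independent component of a sub-Gaussian martingale difference sequence. This happens exactly for FIR channels, and for positive nonincreasing responses the best parameter has order $\sqrt K\norm h_1$. For BPSK symbols the picture changes at exponential tails. With an exponential moment, independent noise can contain only a single tap, and martingale difference noise only finitely many. Without it, i.i.d.\ noise contains exactly the stable channels.

Two questions remain open. The bounds in \eqref{eq:bounds} do not match for all FIR channels, for example when the signs of the taps oscillate irregularly. Also, for completion to an MDS of bounded variance, a summable response is sufficient and a bounded frequency response is necessary, and we do not know the exact condition.

\begin{thebibliography}{99}
\bibitem{laiwei} T.~L. Lai and C.~Z. Wei, ``Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems,'' \emph{Ann. Statist.}, vol.~10, pp. 154--166, 1982.

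\bibitem{aps} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Online least squares estimation with self-normalized processes: An application to bandit problems,'' arXiv:1102.2670, 2011.

\bibitem{khamaru} K.~Khamaru, Y.~Deshpande, T.~Lattimore, L.~Mackey, and M.~J. Wainwright, ``Near-optimal inference in adaptive linear regression,'' arXiv:2107.02266, 2021.

\bibitem{kl} M.~Krikheli and A.~Leshem, ``Finite sample performance of linear least squares estimators under sub-Gaussian martingale difference noise,'' arXiv:1710.11594, 2017.

\bibitem{kl2} M.~Krikheli and A.~Leshem, ``Finite sample performance of linear least squares estimation,'' arXiv:1810.06380, 2018.

\bibitem{ros95} M.~Rosenblatt, ``Prediction and non-Gaussian autoregressive stationary sequences,'' \emph{Ann. Appl. Probab.}, vol.~5, pp. 239--247, 1995.

\bibitem{ros00} M.~Rosenblatt, \emph{Gaussian and Non-Gaussian Linear Time Series and Random Fields}. Springer, 2000.

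\bibitem{cce} B.~Chen, J.~Choi, and J.~C. Escanciano, ``Testing for fundamental vector moving average representations,'' \emph{Quantitative Economics}, vol.~8, pp. 149--180, 2017.

\bibitem{klr} A.~M. Kagan, Yu.~V. Linnik, and C.~R. Rao, \emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.

\bibitem{gray} R.~M. Gray and T.~G. Stockham, ``Dithered quantizers,'' \emph{IEEE Trans. Inform. Theory}, vol.~39, pp. 805--812, 1993.

\bibitem{wann} R.~A. Wannamaker, S.~P. Lipshitz, J.~Vanderkooy, and J.~N. Wright, ``A theory of nonsubtractive dither,'' \emph{IEEE Trans. Signal Process.}, vol.~48, pp. 499--516, 2000.

\bibitem{kmsvv} A.~Kagan, C.~L. Mallows, L.~A. Shepp, R.~J. Vanderbei, and Y.~Vardi, ``Symmetrization of binary random variables,'' \emph{Bernoulli}, vol.~5, pp. 1013--1020, 1999.

\bibitem{rs} I.~Z. Ruzsa and G.~J. Sz\'ekely, ``Convolution quotients of nonnegative functions,'' \emph{Monatsh. Math.}, vol.~95, pp. 235--239, 1983.

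\bibitem{pst} L.~Pomatto, P.~Strack, and O.~Tamuz, ``Stochastic dominance under independent noise,'' \emph{J. Political Economy}, vol.~128, pp. 1877--1900, 2020.

\bibitem{ingham} A.~E. Ingham, ``A note on Fourier transforms,'' \emph{J. London Math. Soc.}, vol.~9, pp. 29--32, 1934.

\bibitem{ss} A.~D. Scott and A.~D. Sokal, ``The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma,'' \emph{J. Stat. Phys.}, vol.~118, pp. 1151--1261, 2005.

\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp. 13--30, 1963.
\end{thebibliography}

\end{document}
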